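\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rm}{\mathcal R_{\mu}}
\newcommand{\Rr}{\mathcal R_{\mu,reg}}
\newcommand{\ep}{\epsilon}
\newcommand{\scal}[1]{\langle #1\rangle}

\title{Sharp noise and signal thresholds for\\ unbiased low rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic envelope of the rank function is a continuous penalty that leaves large singular values unshrunk. Carlsson, Gerosa and Olsson gave sufficient conditions for the best rank $K$ solution to be the global minimizer, and the only low rank stationary point, of the resulting least squares problem. We determine the exact thresholds on the noise and on the smallest singular value of the signal for this conclusion. The extremal operators turn out to be multiples of the identity. We also remove the assumption that the operator is a contraction. The sharp result holds for every restricted isometry constant $\delta_{2K}<1$, although the relaxation then need not preserve global minimizers for general data.
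\end{abstract}

\section{Introduction}

We consider the recovery of a matrix $X_0$ of rank $K$ from data
\[
b=\A X_0+\ep .
\]
Here $\A:\M\to\R^m$ is a real-linear operator on the space $\M$ of real or complex $n_1\times n_2$ matrices, $\ep$ is noise, and $1\le K<n=\min(n_1,n_2)$. We use the scalar product $\scal{X,Y}=\operatorname{Re}\operatorname{tr}(X^*Y)$, and $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix and the operator norm of $\A$.

A minimizer of $\|\A X-b\|$ subject to $\rank X\le K$ is called a \emph{best rank $K$ solution}. When $K$ is unknown one may instead minimize
\[
\Rm(X)=\mu\rank X+\|\A X-b\|^2,\qquad \mu>0 .
\]
This functional is discontinuous. Replacing the rank by the nuclear norm \cite{RFP,CP} gives a convex problem, at the price of a shrinking bias. The quadratic envelope \cite{LO,C} avoids the bias and leads to
\[
\Rr(X)=\sum_{i=1}^n r_\mu(\sigma_i(X))+\|\A X-b\|^2,\qquad r_\mu(x)=\mu-(\sqrt\mu-x)_+^2 .
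\]
The function $r_\mu$ is an instance of the minimax concave penalty \cite{Zh} and of the CEL0 penalty \cite{SBA}.

Our starting point is the main theorem of Carlsson, Gerosa and Olsson \cite[Theorem 1.1]{CGO}. Let $\alpha=1-\delta_{2K}^-$ be the infimum of $\|\A X\|^2/\|X\|^2$ over non-zero matrices of rank at most $2K$. They assume that $\alpha>0$ and
\begin{equation}\label{old}
\|\A\|<1,\qquad \|\ep\|\le\frac{\alpha^{3/2}\sqrt\mu}{3},\qquad \sigma_K(X_0)>\Big(\frac1\alpha+\alpha\Big)\sqrt\mu .
\end{equation}
They conclude that the best rank $K$ solution $X_B$ is unique, that it is the unique global minimizer of $\Rm$ and $\Rr$, that all other stationary points of $\Rr$ have rank above $K$, and that $\|X_B-X_0\|\le2\|\ep\|/\sqrt\alpha$. In this paper we weaken the first condition in \eqref{old} and replace the other two by best possible ones.

\subsection{Assumptions on $\A$}

Throughout, $0<\alpha\le1\le\beta$ are any constants such that
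\begin{equation}\label{A}
\|\A X\|^2\ge\alpha\|X\|^2\ \text{ if }\rank X\le2K,\qquad
\|\A X\|\le\beta\|X\|\ \text{ if }\rank X=1 .
\end{equation}
The main theorem also uses the normalization $\alpha\beta^2\le1$. This can always be arranged by decreasing $\alpha$, so every operator with $\delta_{2K}^-<1$ is covered. Two cases are of special interest.
\begin{itemize}
\item \emph{Contractions.} If $\|\A\|\le1$, we may take $\alpha=1-\delta_{2K}^-$ and $\beta=1$.
\item \emph{The restricted isometry property (RIP).} If $\big|\|\A X\|^2-\|X\|^2\big|\le\delta_{2K}\|X\|^2$ for $\rank X\le2K$, where $\delta_{2K}<1$, we may take $\alpha=1-\delta_{2K}$ and $\beta=\sqrt{1+\delta_{2K}}$.
\end{itemize}
Testing \eqref{A} on the matrix units gives $\alpha n_1n_2\le m\|\A\|^2$. Hence, when there are few measurements, a contraction has a small $\alpha$, whereas an operator with a moderate RIP constant has a large norm.

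When $\|\A\|<1$, the functionals $\Rm$ and $\Rr$ have the same global minimizers for all $b$, see \cite{C}, and the proof in \cite{CGO} rests on this fact. It is false for $\beta>1$. For example, let $\A=\beta I$ and let $b$ be a rank one matrix with $1/\beta<\|b\|/\sqrt\mu<1$. Then $0$ minimizes $\Rm$ but is not even stationary for $\Rr$.

\subsection{Key contributions}

Our main result is the following.

\begin{theorem}\label{main}
Suppose that \eqref{A} holds with $\alpha\beta^2\le1$, and that
\begin{equation}\label{new}
\|\ep\|<\frac{\sqrt\mu}{\beta},\qquad
\sigma_K(X_0)>\frac{\sqrt\mu}{\alpha}+\frac{\|\ep\|}{\sqrt\alpha}.
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] The best rank $K$ solution $X_B$ is unique. It is a stationary point of $\Rr$, and the only one of rank at most $K$.
\item[(ii)] $X_B$ is the unique global minimizer of both $\Rr$ and $\Rm$.
\item[(iii)] With $\kappa=\beta\|\ep\|/\big(\alpha\sigma_K(X_0)-\sqrt\alpha\|\ep\|\big)<1$, we have
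\[
\sigma_K(X_B)\ge\sigma_K(X_0)-\frac{\|\ep\|}{\sqrt\alpha},\qquad
\|X_B-X_0\|\le\sqrt{1+\kappa^2}\,\frac{\|\ep\|}{\sqrt\alpha}.
\]
\end{enumerate}
Neither threshold in \eqref{new} can be improved, for any $K$, $\alpha$ and $\beta$.
\end{theorem}

The conditions \eqref{old} imply \eqref{new} with $\beta=1$, so Theorem \ref{main} contains the theorem of \cite{CGO}. In that setting the admissible noise grows from $\alpha^{3/2}\sqrt\mu/3$ to $\sqrt\mu$, which does not depend on $\alpha$. The signal to noise ratio $\sigma_K(X_0)/\|\ep\|$ needed for some $\mu$ to be admissible drops
\[
\text{from}\quad 3\alpha^{-5/2}+3\alpha^{-1/2}\quad\text{to}\quad\alpha^{-1}+\alpha^{-1/2}.
\]
For $\delta_{2K}^-=3/4$ these numbers are $102$ and $6$. The constant $2$ in the error estimate is replaced by one that is below $\sqrt2$ and tends to the optimal value $1$ as the ratio grows.

If the lower bound in \eqref{A} extends to higher ranks, so does the uniqueness statement. The noise threshold is again sharp.

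\begin{theorem}\label{gap}
In addition to the hypotheses of Theorem \ref{main}, suppose that $\|\A X\|^2\ge\alpha\|X\|^2$ for $\rank X\le K+N$, where $N>K$, and that $\|\ep\|<\sqrt{\alpha\mu}$. Then every stationary point of $\Rr$ other than $X_B$ has rank greater than $N$.
\end{theorem}

For random noise and large $m$, most of $\ep$ cannot be fitted by a matrix of low rank, and $\|\ep\|$ is a pessimistic measure. Let $\nu\ge0$ be the smallest number such that, for all integers $j\ge1$,
\begin{equation}\label{nu}
\scal{\ep,\A D}\le\nu\sqrt j\,\|\A D\|\qquad\text{whenever }\rank D\le2K+j .
\end{equation}
Clearly $\nu\le\|\ep\|$. For Gaussian measurements and noise, $\nu$ is at most of order $\sqrt{K(n_1+n_2)/m}\,\|\ep\|$, see Section \ref{sec:nu}.

\begin{theorem}\label{restricted}
Suppose that \eqref{A} holds, that $\nu<\sqrt\mu/\beta$, and that
\[
\sigma_K(X_0)>\sqrt\mu\,\max\Big\{\frac1\alpha,\ \frac{\beta\sqrt\mu-\nu}{\sqrt\alpha\,(\sqrt\mu-\beta\nu)}\Big\}+\frac{\nu}{\sqrt\alpha}.
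\]
Then (i)--(iii) of Theorem \ref{main} hold with $\nu$ in place of $\|\ep\|$.
\end{theorem}

For $\beta=1$ the maximum equals $1/\alpha$. Thus for contractions one may simply replace $\|\ep\|$ by $\nu$ throughout Theorem \ref{main}.

Let us compare with other work. The uniqueness criterion used in \cite{CGO} goes back to \cite{OCAL}. It was extended to non-separable penalties in \cite{OGC}, whose result for noisy data (Theorem 3.3 there) assumes $\|\A\|<1$, $\delta_{2K}<1/2$ and a signal to noise ratio above $5/\big((1-2\delta_{2K})\sqrt{1-\delta_{2K}}\big)$. Oracle properties and error bounds for the minimax concave penalty are given in \cite{Zh,ZZ,LW} for vectors and in \cite{GG,LiWu} for matrices. The statements there that are closest to ours require the restricted curvature of the data term to exceed the concavity of the penalty. In the present normalization this means $\alpha>1$, whereas we work with $\alpha\le1$.

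For nuclear norm regularization, sharp thresholds on the RIP constant itself are known: $\delta_{2K}<1/\sqrt2$ for global minimizers \cite{RZ}, and $\delta_{2K}<1/2$ for second order critical points of the rank $K$ factorized problem \cite{MZ}. The latter result includes the unregularized case. These conditions give error bounds for points that can be computed efficiently. Theorem \ref{main} allows every $\delta_{2K}<1$, but like the theorem of \cite{CGO} it concerns the functional only. It does not assert that an algorithm avoids stationary points of high rank.

The paper is organized as follows. Section \ref{sec:stat} recalls the description of stationary points, and Section \ref{sec:sv} contains two singular value inequalities. In Section \ref{sec:low} they give a version of Weyl's inequality for low rank stationary points, from which (i), (iii) and Theorem \ref{gap} follow. Global optimality is proved in Section \ref{sec:glob} by rounding singular values at random, and sharpness in Section \ref{sec:sharp}.

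\section{Stationary points of the relaxation}\label{sec:stat}

After dividing $X$, $X_0$, $b$ and $\ep$ by $\sqrt\mu$, we assume from now on that $\mu=1$. Set
\[
Q(X)=\sum_i r_1(\sigma_i(X)),\qquad L(X)=\|\A X-b\|^2,\qquad G_X=\A^*(b-\A X).
\]
Then $\Rr=Q+L$, and
\begin{equation}\label{expand}
L(Y)=L(X)-2\scal{G_X,Y-X}+\|\A(Y-X)\|^2 .
\end{equation}
A point is \emph{stationary} if all directional derivatives of $\Rr$ there are non-negative.

We write a singular value decomposition (SVD) as $X=\sum_{i=1}^nx_iE_i$, where $x_i=\sigma_i(X)$ and $E_i=u_iv_i^*$. We call a pair $(X,G)$ \emph{admissible} if $X$ has an SVD for which $G=\sum_ig_iE_i$ with
\[
g_i=(1-x_i)_+\ \text{ if }x_i>0,\qquad 0\le g_i\le1\ \text{ if }x_i=0 .
\]
We always order the indices with $x_i=0$ so that the sequence $(x_i+g_i)$ is non-increasing. Note that
\begin{equation}\label{cap}
x_i+\theta g_i\le\max(x_i,\theta)\qquad\text{for all }\theta\ge1 .
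\end{equation}
The next lemma restates the criterion used in \cite{OCAL,CGO}.

\begin{lemma}\label{stat}
$X$ is stationary if and only if $(X,G_X)$ is admissible. In this case
\begin{equation}\label{resid}
g_i^2\le\beta^2L(X)\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
We have $\mathcal G(X):=\frac12(Q(X)+\|X\|^2)=\sum_i\gamma(x_i)$, where $\gamma(x)=|x|$ for $|x|\le1$ and $\gamma(x)=(1+x^2)/2$ otherwise. Since $\gamma$ is convex and even, $\mathcal G$ is convex, and $Z\in\partial\mathcal G(X)$ if and only if $X$ and $Z$ have a simultaneous SVD with $\sigma_i(Z)\in\partial\gamma(x_i)$ for all $i$; see \cite{Le}, in particular Corollary 2.5. As $\Rr(X)=2\mathcal G(X)-\|X\|^2+L(X)$, stationarity means that $X+G_X\in\partial\mathcal G(X)$. This is the first claim. Finally, $g_i=\scal{b-\A X,\A E_i}\le\beta\sqrt{L(X)}$.
\end{proof}

\section{From matrices to singular values}\label{sec:sv}

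The operator $\A$ plays no role in this section. Let $(X,G)$ be admissible, let $\rank Y\le K$, and put
\[
y_i=\sigma_i(Y),\qquad d=\|Y-X\|,\qquad\Gamma=\scal{G,Y-X}.
\]
We use Mirsky's inequality $\|Y-Z\|\ge\|\sigma(Y)-\sigma(Z)\|$. For $\theta\ge0$, the singular values of $X+\theta G$ are the numbers $x_i+\theta g_i$ in some order. Hence
\begin{equation}\label{mirsky}
d^2-2\theta\Gamma=\|Y-X-\theta G\|^2-\theta^2\|G\|^2
\ge\sum_i(\tilde y_i-x_i)(\tilde y_i-x_i-2\theta g_i),
\end{equation}
where $(\tilde y_i)$ is any rearrangement of $(y_i)$ that is ordered like $(x_i+\theta g_i)$.

\begin{lemma}\label{near}
If $1\le\theta\le\max(1,x_K)$, then
\[
d^2-2\theta\Gamma\ge\sum_{i\le K}(y_i-x_i)(y_i-x_i-2\theta g_i)+\sum_{i>K}x_i(x_i+2\theta g_i).
\]
\end{lemma}

\begin{proof}
We check that $\tilde y=y$ is allowed in \eqref{mirsky}. For $\theta=1$ this holds since $(x_i+g_i)$ is non-increasing. If $1<\theta\le x_K$, then $x_i+\theta g_i=x_i$ for $i\le K$, while $x_i+\theta g_i\le x_K$ for $i>K$ by \eqref{cap}. The order among the latter indices is irrelevant, because $y_i=0$ for $i>K$.
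\end{proof}

When $\rank X=K$ and $x_K\ge1$, the lemma gives the known curvature bound $\Gamma\le d^2/(2x_K)$ for the set of rank $K$ matrices, cf.\ \cite{BH}. The next estimate covers the case where $x_K$ is too small for that bound to be useful. It is the source of the sharp constants.

\begin{lemma}\label{far}
Let $s=y_K$. If $\max(1,x_K)\le\tau\le s$, then
\begin{equation}\label{key}
\tau\Gamma\le d\,(d-s+\tau).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are affine in $\tau$, so it suffices to treat the two endpoints.

Let $\tau=s$. By \eqref{mirsky} with $\theta=s/2$,
\[
d^2-s\Gamma\ge\sum_i(\tilde y_i-x_i)(\tilde y_i-x_i-sg_i).
\]
The terms with $g_i=0$ or $\tilde y_i=0$ are non-negative. In any other term $x_i<1$ and $\tilde y_i\ge s\ge x_i+sg_i$ by \eqref{cap}, so it is non-negative as well. Thus $s\Gamma\le d^2$.

Now let $\tau=\max(1,x_K)$ and $h=s-\tau\ge0$. The set $J=\{i\le K:x_i\le\tau\}$ contains $K$. Apply Lemma \ref{near} with $\theta=\tau$. The terms with $i\notin J$ are non-negative, since for these either $g_i=0$ or $i>K$. For $i\in J$ put $z_i=y_i-x_i$. Then $z_i\ge s-x_i\ge h+\tau g_i$ by \eqref{cap}, so $z_i(z_i-2\tau g_i)\ge z_i(2h-z_i)$. The vector $z=(z_i)_{i\in J}$ satisfies $h\le\|z\|\le d$, the upper bound by Mirsky's inequality. Since $u\mapsto2hu-u^2$ decreases for $u\ge h$, we get
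\[
d^2-2\tau\Gamma\ge2h\sum_{i\in J}z_i-\|z\|^2\ge2h\|z\|-\|z\|^2\ge2hd-d^2,
\]
which is \eqref{key}.
\end{proof}

\section{Low rank stationary points}\label{sec:low}

In order to treat Theorems \ref{main} and \ref{restricted} together, we let $e$ denote either $\|\ep\|$ or $\nu$, and we write $s=\sigma_K(X_0)$. In both theorems we have \eqref{A} and
\begin{gather}
\scal{\ep,\A D}\le e\|\A D\|\quad\text{if }\rank D\le2K+1,\label{e}\\
\beta e<1,\qquad t:=s-\frac e{\sqrt\alpha}>\frac1\alpha.\label{t}
\end{gather}
Only these facts are used until Section \ref{sec:higher}.

\subsection{A lower bound for the $K$th singular value}

\begin{lemma}\label{best}
A best rank $K$ solution exists. If $X$ is one, then $X^*G_X=0$ and $G_XX^*=0$, and $G_X=0$ if $\rank X<K$. Moreover, there is $\rho\in[0,e]$ such that
\[
L(X_0)-L(X)=e^2-\rho^2,\qquad\sigma_1(G_X)\le\beta\rho<1 .
\]
\end{lemma}

\begin{proof}
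By \eqref{A}, $L$ is coercive on the closed set of matrices of rank at most $K$, which gives existence. The variations $X+uBX$ and $X+uXC$, $u\in\R$, do not increase the rank, so $G_XX^*=0$ and $X^*G_X=0$. If $\rank X<K$, every rank one variation is allowed, so $G_X=0$.

If $\rank Y\le K+1$ and $D=Y-X_0$, then \eqref{e} gives
\[
L(Y)=L(X_0)-2\scal{\ep,\A D}+\|\A D\|^2\ge L(X_0)-e^2 .
\]
Since also $L(X)\le L(X_0)$, the stated identity defines a number $\rho\in[0,e]$, and $L(Y)\ge L(X)-\rho^2$ for all such $Y$. Let $g=\sigma_1(G_X)$, and let $E$ have rank one and norm one with $\scal{G_X,E}=g$. For $Y=X+gE/\beta^2$, \eqref{expand} gives $L(Y)\le L(X)-g^2/\beta^2$. Hence $g\le\beta\rho$.
\end{proof}

For $\A=\sqrt\alpha I$, Weyl's inequality shows that $\sigma_K(X_B)\ge s-\|\ep\|/\sqrt\alpha$. We now prove the same bound for general $\A$.

\begin{proposition}\label{weyl}
Let $X$ be a stationary point or a best rank $K$ solution. Suppose that $D=X-X_0$ satisfies $\|\A D\|^2\ge\alpha\|D\|^2$ and $\scal{\ep,\A D}\le e\|\A D\|$, which is automatic if $\rank X\le K$. Then $\sigma_K(X)\ge t$.
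\end{proposition}

\begin{proof}
Suppose that $x_K<t$, and put $\tau=\max(1/\alpha,x_K)$, so that $1\le\tau<t$. Let $d=\|D\|$ and $\Gamma=\scal{G_X,X_0-X}$. We have
\begin{equation}\label{dlarge}
d\ge s-x_K\ge s-\tau>e/\sqrt\alpha .
\end{equation}

We claim that \eqref{key} holds. If $X$ is stationary, this is Lemma \ref{far} with $Y=X_0$. If $X$ is a best rank $K$ solution and $x_K>0$, then $(X/x_K,G_X)$ is admissible by Lemma \ref{best}. We apply Lemma \ref{far} to this pair, with $X_0/x_K$ and $\tau/x_K$ in place of $Y$ and $\tau$, and multiply by $x_K^2$. If instead $x_K=0$, then $\Gamma=0$ and \eqref{key} follows from \eqref{dlarge}.

On the other hand $\Gamma=\|\A D\|^2-\scal{\ep,\A D}$, and $\|\A D\|\ge\sqrt\alpha\,d>e$. Using \eqref{dlarge} and $\alpha\tau\ge1$ we get
\[
\tau\Gamma\ge\tau\|\A D\|\big(\|\A D\|-e\big)\ge d\Big(d-\frac e{\sqrt\alpha}\Big)>d\,(d-s+\tau),
\]
which contradicts \eqref{key}.
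\end{proof}

\subsection{Uniqueness and the error estimate}

\begin{proposition}\label{unique}
Statements (i) and (iii) of Theorem \ref{main} hold with $e$ in place of $\|\ep\|$. Moreover,
\begin{equation}\label{growth}
L(Y)-L(X_B)\ge\alpha\sum_{i\le K}(t-\sigma_i(Y))_+^2\qquad\text{if }\rank Y\le K .
\end{equation}
\end{proposition}

\begin{proof}
Every best rank $K$ solution has $\sigma_K\ge t>1$ by Proposition \ref{weyl}, and is therefore stationary by Lemmas \ref{best} and \ref{stat}.

Conversely, let $X$ be any stationary point of rank at most $K$. Then $x_K\ge t$, so $g_i=0$ for $i\le K$. Let $\rank Y\le K$, and use the notation of Section \ref{sec:sv} with $G=G_X$. By \eqref{expand} and Lemma \ref{near},
\[
L(Y)-L(X)\ge\alpha d^2-2\Gamma,\qquad d^2-2\theta\Gamma\ge\sum_{i\le K}(y_i-x_i)^2\quad(1\le\theta\le t).
\]
The choice $\theta=t$ gives $L(Y)-L(X)\ge(\alpha-1/t)d^2$, which is positive for $Y\ne X$. So $X$ is the unique best rank $K$ solution, and (i) is proved. The choice $\theta=1/\alpha$ gives \eqref{growth}.

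It remains to estimate $d$ for $X=X_B$ and $Y=X_0$. If $G_X\ne0$, the pair $(X,G_X/\sigma_1(G_X))$ is also admissible. Hence Lemmas \ref{near} and \ref{best} give $2\Gamma\le\beta\rho d^2/t$, which is trivially true if $G_X=0$. Write $\rho=ue$ with $0\le u\le1$, and note that $\kappa=\beta e/(\alpha t)<1$ by \eqref{t}. Then
\[
(1-u^2)e^2=L(X_0)-L(X_B)\ge\alpha d^2(1-\kappa u).
\]
Since $(1+\kappa^2)(1-\kappa u)-(1-u^2)\ge(\kappa-u)^2\ge0$, it follows that $\alpha d^2\le(1+\kappa^2)e^2$.
\end{proof}

\subsection{Stationary points of higher rank}\label{sec:higher}

\begin{proof}[Proof of Theorem \ref{gap}]
Take $e=\|\ep\|$. By Proposition \ref{unique} we only have to exclude a stationary point $X$ with $K<\rank X\le N$. Proposition \ref{weyl} applies to such a point, so $x_K>1/\alpha$. Use Lemma \ref{near} with $Y=X_0$ and $\theta=1/\alpha$. All terms on the right are non-negative, and we keep the one with index $K+1$. Writing $x=x_{K+1}>0$ and $g=(1-x)_+$, we obtain from \eqref{expand} and \eqref{resid} that
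\[
\|\ep\|^2=L(X_0)\ge L(X)+\alpha d^2-2\Gamma\ge\frac{g^2}{\beta^2}+\alpha x^2+2xg\ge\alpha(x+g)^2\ge\alpha .
\]
This contradicts the assumption on the noise.
\end{proof}

\section{Global minimizers}\label{sec:glob}

We have $\Rr\le\Rm$, with equality at $X_B$ since $\sigma_K(X_B)>1$. It therefore suffices to prove (ii) for $\Rr$. With $f(X)=L(X)-L(X_B)$, the goal is
\begin{equation}\label{goal}
f(X)+Q(X)-K>0\qquad\text{for all }X\ne X_B .
\end{equation}
We shall use concavity in each singular value separately, the mechanism behind the exactness of CEL0 for vectors \cite{SBA}. For $\beta>1$ the functional $\Rr$ need not have this concavity, but $L+\beta^2Q$ does. The next lemma provides the surplus needed to pass from the latter functional to the former.

\subsection{A rounding lemma}

We write $\card w$ for the number of non-zero entries of a vector $w$. The proof combines randomized rounding, stopped as soon as the vector is sparse enough, with the classical device of extracting a fair coin from a Bernoulli variable.

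\begin{lemma}\label{cube}
Let $0\le k<p$ be integers. Let $\Theta:[0,1]^p\to\R$ be concave in each variable separately, and suppose that
\begin{enumerate}
\item[(a)] $\Theta(v)\ge\sum_jv_j(1-v_j)$ whenever $\card v\le k$,
\item[(b)] $\Theta(v)\ge1$ whenever $v\in\{0,1\}^p$ and $\card v>k$.
\end{enumerate}
Let $1>w_1\ge\dots\ge w_p=a>0$. Then $\Theta(w)\ge a-a^2/2$, except possibly when $p=k+1\ge2$ and $w_{p-1}<1/2$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_{p-1}\in\{0,1\}$ be independent with $\E\xi_j=w_j$, and let $S$ be their sum. For $0\le j<p$ put
\[
W^j=(\xi_1,\dots,\xi_j,w_{j+1},\dots,w_p).
\]
The number $\card W^j$ decreases from $p$ to $S+1$ in steps of at most one. Let $T$ be the first $j$ with $\card W^j=k$, and let $T=p-1$ if there is none. By separate concavity $\Theta(W^j)$ is a supermartingale, so $\Theta(w)\ge\E\,\Theta(W^T)$.

If $S\ge k$, then $T=p-1$. Concavity in the last variable then gives $\Theta(W^T)\ge1$ if $S>k$, and $\Theta(W^T)\ge a$ if $S=k$. If $S<k$, then (a) gives
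\[
\Theta(W^T)\ge a(1-a)+a\sum_{T<j<p}(1-w_j).
\]
The last sum is empty when $S\ge k$. Since the event $\{T<j\}$ is independent of $\xi_j$,
\[
\E\sum_{T<j<p}(1-w_j)=\E\sum_{T<j<p}(1-\xi_j)=\E(k-1-S)_+\ge\Prob(S\le k-2).
\]
Adding the contributions, we find that
\begin{equation}\label{three}
\Theta(w)\ge a+(1-a)\Prob(S>k)-a^2\,\Prob(S=k-1).
\end{equation}

Let $\bar w_j=1$ if $w_j\ge1/2$, and $\bar w_j=0$ otherwise. We can generate $\xi_j$ by setting it equal to $\bar w_j$ with probability $|1-2w_j|$, and tossing a fair coin otherwise. No coin is tossed with probability $\pi=\prod_{j<p}|1-2w_j|$, and then $S$ equals $h=\sum_{j<p}\bar w_j$. Given that some coin is tossed, each value of $S$ has probability at most $1/2$. If $h\ne k-1$, it follows that $\Prob(S=k-1)\le1/2$, and \eqref{three} proves the claim.

If $h=k-1$, we only get $\Prob(S=k-1)\le(1+\pi)/2$. In this case exactly $p-k$ indices $j<p$ have $w_j<1/2$, and $p-k=1$ is the excluded situation. So there are at least two such indices, and $a<1/2$. We have $S>k$ as soon as $\xi_j=1$ for two chosen indices of this kind and for the $k-1$ indices with $w_j\ge1/2$. The latter satisfy $w_j\ge|1-2w_j|$, so $\Prob(S>k)\ge a^2\pi$. Now \eqref{three} gives
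\[
\Theta(w)\ge a+\frac{a^2\pi}2-\frac{a^2(1+\pi)}2=a-\frac{a^2}2.\qedhere
\]
\end{proof}

\subsection{Noise measured in the Euclidean norm}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
We may assume that $\beta>1$. Indeed, if $\beta=1$, we replace $(\alpha,1)$ by $(\alpha/c^2,c)$ with $c>1$ so close to $1$ that the strict inequalities \eqref{new} persist. Put
\[
\eta=\beta^2-1>0,\qquad F(X)=f(X)+\beta^2(Q(X)-K),
\]
so that
\begin{equation}\label{diff}
\Rr(X)-\Rr(X_B)=F(X)-\eta\,(Q(X)-K).
\end{equation}

\emph{Step 1: matrices of rank at most $K$.} Since $t>1/\alpha$ and $\sqrt\alpha\le1/\beta$, we have $\sqrt\alpha(t-y)\ge\beta-y/\beta\ge0$ for $0\le y\le1$. Moreover,
\[
(\beta-y/\beta)^2-\beta^2(1-y)^2=\eta y\,(2-y-y/\beta^2)\ge2\eta y(1-y).
\]
Thus \eqref{growth} yields
\begin{equation}\label{Flow}
F(Y)\ge2\eta\sum_i\sigma_i(Y)(1-\sigma_i(Y))_+\ge0\qquad\text{if }\rank Y\le K .
\end{equation}
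For such $Y\ne X_B$ we obtain \eqref{goal}: if $Q(Y)<K$ it follows from \eqref{diff}, and if $Q(Y)=K$ it follows from $f(Y)>0$.

\emph{Step 2: a minimizer of higher rank.} Suppose that $\Rr(X)\le\Rr(X_B)$, and put $q=Q(X)-K$. Then
\begin{equation}\label{sublevel}
q+L(X)\le L(X_B)\le\|\ep\|^2<\beta^{-2}<1 .
\end{equation}
In particular $x_{K+1}<1$. So $\sum_{i>K}x_iE_i$ and $L(X)$ are bounded on this sublevel set, and by \eqref{A} so is $\sum_{i\le K}x_iE_i$. Hence $\Rr$ attains its minimum. In view of Step 1, it remains to rule out a global minimizer $X$ of rank $\ell>K$.

Such an $X$ is stationary, and $a=x_\ell$ lies in $(0,1)$. By \eqref{resid} and \eqref{sublevel} we have $(1-a)^2\le\beta^2L(X)<1-\beta^2q$. Together with \eqref{diff} this gives
\begin{equation}\label{Fup}
F(X)\le\eta q<\frac{2\eta}{\beta^2}\Big(a-\frac{a^2}2\Big).
\end{equation}

\emph{Step 3: rounding.} Let $H\le K$ be the number of indices with $x_i\ge1$, and put $k=K-H$ and $p=\ell-H$. For $v\in[0,1]^p$ define
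\[
\Theta(v)=\frac{\beta^2}{2\eta}\,F\Big(\sum_{i\le H}x_iE_i+\sum_{j=1}^pv_jE_{H+j}\Big).
\]
This is a quadratic polynomial in $v$. The coefficient of $v_j^2$ is a positive multiple of $\|\A E_{H+j}\|^2-\beta^2\le0$, so $\Theta$ is separately concave. Condition (a) of Lemma \ref{cube} follows from \eqref{Flow}. At a vertex with more than $k$ ones we have $Q\ge K+1$, and $f\ge-L(X_B)>-\beta^{-2}$ holds everywhere. Hence $F\ge\beta^2-\beta^{-2}\ge2\eta/\beta^2$ at such a vertex, which is condition (b).

Apply the lemma with $w=(x_{H+1},\dots,x_\ell)$. By \eqref{Fup} we have $\Theta(w)<a-a^2/2$, so we must be in the exceptional case. That is, $\ell=K+1$ and $a\le x_K<1/2$.

\emph{Step 4: the exceptional case.} The matrix $Y=X-aE_{K+1}$ has rank $K$. By \eqref{expand} and $\scal{G_X,E_{K+1}}=1-a$,
\[
\Rr(Y)-\Rr(X)\le2a(1-a)+\beta^2a^2-(2a-a^2)=\eta a^2<\eta/4 .
\]
On the other hand, \eqref{diff} and \eqref{Flow} give
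\[
\Rr(Y)-\Rr(X_B)\ge\eta\,(K-Q(Y))\ge\eta(1-x_K)^2>\eta/4 .
\]
Hence $\Rr(X)>\Rr(X_B)$, a contradiction.
\end{proof}

\subsection{Noise measured on low rank matrices}\label{sec:nu}

\begin{proof}[Proof of Theorem \ref{restricted}]
Take $e=\nu$. By Proposition \ref{unique}, only \eqref{goal} remains to be proved. Let $\nu<c<\sqrt\alpha\,t$. We claim that
\begin{equation}\label{line}
f(Y)+c^2(\rank Y-K)>0\qquad\text{for all }Y\ne X_B .
\end{equation}
For $\rank Y=K$ this is the uniqueness of $X_B$, and for $\rank Y<K$ it follows from \eqref{growth}. If $\rank Y=K+j$ with $j\ge1$, then \eqref{nu} gives $L(Y)\ge L(X_0)-j\nu^2$, so $f(Y)\ge-j\nu^2$. This proves \eqref{line}.

Fix $X=\sum_ix_iE_i\ne X_B$. Form a random matrix $Y$ by replacing each $x_i\in(0,c/\beta)$, independently, by $c/\beta$ with probability $\beta x_i/c$ and by $0$ otherwise. Then $\E Y=X$, so $Y\ne X_B$ with positive probability. A rounded index contributes at most $\beta^2x_i(c/\beta-x_i)$ to $\E f(Y)-f(X)$, and it contributes $c\beta x_i$ to $c^2\,\E\rank Y$. The left side of \eqref{line} vanishes at $X_B$, so taking expectations gives
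\begin{equation}\label{family}
f(X)+\sum_i\big(c^2-(c-\beta x_i)_+^2\big)>c^2K .
\end{equation}

We now average two of these inequalities. By the hypotheses there is $c_1\in(\nu,1/\beta)$ such that
\[
c_2:=\frac{\beta-c_1}{1-\beta c_1}<\sqrt\alpha\,t .
\]
Since $c_1<1\le c_2$, there are weights $\omega_1,\omega_2\ge0$ with sum $1$ and $\sum_j\omega_jc_j^2=1$. Expanding $\sum_j\omega_j(c_j-c_1)(c_j-c_2)=0$ shows that
\[
\sum_j\omega_jc_j=\frac{1+c_1c_2}{c_1+c_2}=\frac1\beta .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_j\omega_j(c_j-\beta x)_+^2\ge\Big(\sum_j\omega_jc_j(c_j-\beta x)_+\Big)^2\ge(1-x)_+^2 .
\]
The weighted average of \eqref{family} for $c=c_1$ and $c=c_2$ therefore gives $f(X)+Q(X)>K$.
\end{proof}

To estimate $\nu$, suppose that the lower bound in \eqref{A} holds up to rank $M>2K$. For $2K+j\le M$ we use $\scal{\ep,\A D}\le\sigma_1(\A^*\ep)\sqrt{2K+j}\,\|D\|$, and for larger $j$ the Cauchy--Schwarz inequality. This gives
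\[
\nu\le\max\Big\{\sqrt{\frac{2K+1}{\alpha}}\;\sigma_1(\A^*\ep),\ \frac{\|\ep\|}{\sqrt{M-2K}}\Big\}.
\]
Consider the real case, where $\A$ has i.i.d.\ $N(0,1/m)$ entries, $\ep\sim N(0,\varsigma^2I)$ is independent of $\A$, and $m\ge CK(n_1+n_2)$ for a large constant $C$. By \cite[Theorem 2.3 and Lemma 1.1]{CP}, with high probability $\delta_M\le1/2$ for some $M\ge4K$ of order $m/(n_1+n_2)$, and $\sigma_1(\A^*\ep)=O(\varsigma\sqrt{n_1+n_2})$. Since also $\|\ep\|=O(\varsigma\sqrt m)$, we get $\nu=O(\varsigma\sqrt{K(n_1+n_2)})$. Theorem \ref{restricted} then applies with $\sqrt\mu$ and the required size of $\sigma_K(X_0)$ of this order, and it gives an error of the same order.

\section{Sharpness}\label{sec:sharp}

We finish with examples that prove the last assertion of Theorem \ref{main}. Recall that $\mu=1$. Identify $\M$ with $\R^m$, let $E_i$ be the diagonal matrix units, and put $X_0=s(E_1+\dots+E_K)$. Both $\sqrt\alpha I$ and $\beta I$ satisfy \eqref{A}. For these operators a best rank $K$ solution is a truncated SVD of $\A^{-1}b$.

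\paragraph{The signal threshold.} Let $e\ge0$, $\A=\sqrt\alpha I$, $\ep=-eE_K$ and $s=1/\alpha+e/\sqrt\alpha$. The matrix $X=X_0-sE_K$ has $G_X=E_K$. By Lemma \ref{stat} it is a stationary point of rank $K-1$, whereas $X_B=X_0-(e/\sqrt\alpha)E_K$ has rank $K$. So, at every noise level, (i) can fail when the second inequality in \eqref{new} is an equality.

\paragraph{The estimates in (iii).} In the same example with larger $s$ we have $\sigma_K(X_B)=s-e/\sqrt\alpha$ and $\|X_B-X_0\|=e/\sqrt\alpha$. Thus the first estimate is attained, and the second is attained up to the factor $\sqrt{1+\kappa^2}$. We do not claim that this factor is optimal for fixed $\kappa>0$.

\paragraph{The noise thresholds.} Let $\ep=eE_{K+1}$ and $s>e/\sqrt\alpha$, so that $X_B=X_0$ for both operators. If $\A=\beta I$ and $e>1/\beta$, then $G_{X_0}=\beta eE_{K+1}$ and $X_B$ is not stationary. Hence (i) and (ii) fail, however large $s$ is.

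If $\A=\sqrt\alpha I$ and $e\ge\sqrt\alpha$, then $X=X_0+(e/\sqrt\alpha)E_{K+1}$ fits the data exactly and is a stationary point of rank $K+1$. So the noise bound in Theorem \ref{gap} is sharp. If moreover $e\ge1$, then
\[
\Rr(X)=\Rm(X)=K+1\le K+e^2=\Rr(X_B),
\]
and (ii) fails.

For $\alpha<1$ the operator $\sqrt\alpha I$ has norm less than $1$ and $\delta_{2K}^-=1-\alpha$. Hence \eqref{new} with $\beta=1$ is sharp within the class considered in \cite{CGO}, for every value of $\delta_{2K}^-$. Likewise $\sqrt{1\pm\delta}\,I$ have $\delta_{2K}=\delta$, so the thresholds are sharp for every value of the RIP constant.

\paragraph{The relation between $\alpha$ and $\beta$.} The condition $\alpha\beta^2\le1$ cannot simply be deleted from Theorem \ref{main}. Let $K=1$, $n_1=n_2=3$ and $W=2E_1-\frac14E_2-\frac14E_3$. Let $\A$ be $\sqrt{66}$ times the orthogonal projection onto $W^\perp$. For $\rank X\le2$ we have $\scal{W,X}^2\le\frac{65}{66}\|W\|^2\|X\|^2$, so \eqref{A} holds with $\alpha=1$ and $\beta=\sqrt{66}$. The data $X_0=2E_1$, $\ep=0$ satisfy \eqref{new}, but $\Rr(X_0-W)=7/8<1=\Rr(X_0)$.

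\end{document}
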